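# THE PHANTOM SPIKES OF THE GMED ITERATIVE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang and Wang proved that every limit point of the generalized minimum entropy deconvolution (GMED) iteration for the varimax norm $V_2^p$, $p>2$, is stationary. We ask whether the iteration can converge to a spike at a sample chosen at will. The trace is a short wavelet convolved with an i.i.d. centered reflectivity having all moments. The output has length $n$, and the filter length $l$ lies between $n^\varepsilon$ and $n^{1-\varepsilon}$. We prove that if $l/n^{2/p}$ is bounded away from zero, then with probability tending to one every sample away from the ends carries such an attracting "phantom". We also find the maximum of the norm to first order. For Wiggins' norm $V_2^4$ and excess kurtosis $\kappa>0$, the global maximizer jumps from the reflectivity to a single spike at $l\sim\sqrt{\kappa n}$. For white Gaussian noise and even $p$, phantoms are already present when $l\ge n^{1/(p-1)+\varepsilon}$. This exponent is sharp for phantoms at a polynomially small angle from a projected spike.

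## §1 Introduction

Minimum entropy deconvolution was introduced by Wiggins [1]. In its generalized form, it looks for the filter of length $l$ whose output $Y=(y_1,\dots,y_n)$ maximizes

$$V_2^p(Y)=\frac{\sum_i|y_i|^p}{\big(\sum_i y_i^2\big)^{p/2}},\qquad p>2. \tag{1.1}$$

Tang and Wang [2] showed that the GMED iteration increases (1.1) and has only stationary limit points. Donoho [3] gave the statistical justification of such criteria for a fixed filter length, and their multiple maximizers have been related to the choice of lag [4].

The iteration is built from the orthogonal projection $K$ onto the space of outputs. The column $Ke_t$ is the best imitation of a spike at the sample $t$ that a filter can produce. These columns are the candidates in Cabrelli's noniterative method [5], and practitioners know that Wiggins' norm can favour a single impulse [6]. This suggests our question: *when is each column of $K$ close to an attractor of the iteration, and when do these spikes beat the reflectivity?*

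The closest earlier results concern matrices with independent rows, for which spurious spikes are a recognized form of overlearning [7].

- Urbanczik [8] used the nonrigorous cavity method, with one non-Gaussian source. He predicted the analogue of our formula (4.1), including a jump at $n=l^2/\kappa$ for $p=4$.
- Auddy and Yuan [9] proved that kurtosis maximization is consistent for $n\gg l^2$ and inconsistent for $n\ll l^2$.
- Ge and Ma [10] treated the unwhitened quartic of Gaussian rows with $n\le l^2/\log^{O(1)}l$. They showed that its high local maximizers lie near the rows. They reach lower levels than our Theorem 5.2 does, and their error bound, about $\sqrt{n/l^3}$, hints at the exponent $1/3$.

In deconvolution, neighbouring rows share all but one of their entries. The estimates we know for random convolution matrices concern the spectral norm [11] or sparse vectors [12], and they do not determine (1.1). A direct net argument leaves an error of order $l/\sqrt n$, which is too large at the threshold when $p\le4$.

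In this paper, we evaluate (1.1) simultaneously for all filters applied to one random trace, under the assumptions of §2. The division of the output into large and moderate entries is a known device (see [13]). The main new step is to split the filter according to the height of its frequency response, leaving gaps between the pieces (§3). In §4 we obtain the sharp threshold for the global maximizer, both for $p=4$ with positive excess kurtosis and for every $p>2$ with a Gaussian scale mixture. In §5 we prove the convergence to phantoms and find its rate. For Gaussian noise and $p=4$ this reaches traces as long as $l^{3-\varepsilon}$. Our convergence results concern initial points near a column of $K$.

## §2 The Iterative Procedure (GMED) on a Random Trace

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for coordinate vectors, and $Y^{p-1}$ for the vector with entries $y_i|y_i|^{p-2}$. Let $G$ be a standard normal variable and $\gamma=\mathbb E|G|^p$.

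The following assumptions hold throughout. Fix $p>2$, $\varepsilon>0$, and a random variable $\xi$ with mean $0$, variance $1$ and all moments finite. The reflectivity $r=(r_1,\dots,r_N)$ consists of independent copies of $\xi$, and $r_i=0$ for other $i$. The wavelet $w=(w_0,\dots,w_d)\neq0$ is deterministic and may depend on $N$. Let $X$ be the $n\times l$ matrix of full convolution with the trace $w*r$, so that

$$n=N+L-1,\qquad L=l+d.$$

We let $n\to\infty$ with

$$n^\varepsilon\le l\le n^{1-\varepsilon},\qquad d\le l^{1-\varepsilon}. \tag{2.1}$$

Let $K$ be the orthogonal projection onto $\operatorname{Im}X$. The procedure of [2] is

$$\text{GMED}:\quad Y_{(0)}\in\operatorname{Im}X\setminus\{0\},\qquad Y_{(k+1)}=\frac{KY_{(k)}^{p-1}}{\|KY_{(k)}^{p-1}\|_\infty}.$$

By [2, Theorem 3.2], each limit point $Y$ is *stationary*, that is, $KY^{p-1}$ is a multiple of $Y$. Outputs are considered up to positive multiples. Set

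$$U(Y)=n^{p/2-1}V_2^p(Y),\qquad c=\frac{L^{p/2}}{n},\qquad \nu=\sqrt{\frac Ln}.$$

Since $L\sim l$, we have $c\sim l^{p/2}/n$.

The output of a filter $F$ is $Y=g*r$ with $g=w*F$. Thus

$$y_t=\langle g,R_t\rangle,\qquad R_t=(r_t,r_{t-1},\dots,r_{t-L+1}),\qquad 1\le t\le n.$$

Here $g=(g_0,\dots,g_{L-1})$ ranges over a subspace $\mathcal W\subset\mathbb R^L$ of codimension $d$. Let $P$ be the orthogonal projection onto $\mathcal W$. A sample $t$ is *interior* if $L\le t\le N$. All but $2L-2$ samples are interior.

"With high probability" (w.h.p.) means with probability tending to one. We write

- $A\prec B$, or $A=O_\prec(B)$, if for each $\eta>0$, w.h.p. $|A|\le n^\eta B$;
- $A=o(B)$ if for each $\eta>0$, w.h.p. $|A|\le\eta B$;
- $A=o^*(B)$ if for some $\eta>0$, w.h.p. $|A|\le n^{-\eta}B$.

Each such bound is meant to hold simultaneously for all the vectors and indices involved. Constants $C$ do not depend on $n$.

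We use three standard facts about vectors $r$ whose entries are independent copies of $\xi$ or zeros.

**(F1)** Whittle's inequalities [14] state that, for $k\ge2$,

$$\mathbb E|\langle u,r\rangle|^k\le C_k\|u\|^k,\qquad \mathbb E|r^TBr-\mathbb E\,r^TBr|^k\le C_k\|B\|_F^k,$$

where $\|B\|_F$ is the Frobenius norm. They give the corresponding $\prec$ bounds for polynomially many forms at once.

**(F2)** Talagrand's inequality [15] states that a convex $B$-Lipschitz function of independent variables bounded by $M$ deviates from its mean by more than $z$ with probability at most $C\exp(-z^2/CB^2M^2)$. Truncating the entries of $r$ at $n^\eta$ leaves $r$ unchanged w.h.p. and changes the mean by $o(B)$. Hence any deterministic family of at most $e^H$ such functions $h$, with $H\ge1$, satisfies $h(r)-\mathbb Eh(r)\prec B\sqrt H$.

**(F3)** Let $\varphi\in C_c^\infty$ or $\varphi=|\cdot|^p$. Let $Z$ and $\sum v_j\xi_j$ be linear forms of bounded variance in disjoint sets of independent copies of $\xi$. Then

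$$\mathbb E\varphi\Big(Z+\sum v_j\xi_j\Big)-\mathbb E\varphi(Z+\|v\|G)\to0$$

uniformly as $\|v\|_\infty\to0$. This is Lindeberg's replacement argument. The case $|\cdot|^p$ follows by smooth truncation and (F1).

**Lemma 2.1.** *Let $\Gamma=n^{-1}\sum_tR_tR_t^T$.*

(a) *$\|\Gamma-I\|\prec\nu$. In particular, $\|g*r\|^2=n\|g\|^2(1+O_\prec(\nu))$.*

(b) *Distinct members of the system $\{e_j\}_{0\le j<L}\cup\{R_t/\sqrt L\}_{1\le t\le n}$ have inner product $O_\prec(L^{-1/2})$. Also $\|R_t\|^2\le L+o^*(L)$, and $\|R_t\|^2=L+o^*(L)$ for interior $t$.*

(c) *$\|(I-P)R_t\|^2=o^*(L)$.*

(d) *Fix $\alpha>0$. For unit $g\in\mathcal W$, $Y=g*r$, $0\le j<L$, and $t$ with $\|R_t\|^2\ge\alpha L$,*

$$\cos\angle(Y,e_j*r)=g_j+o^*(1),\qquad \cos\angle(Y,Ke_t)=\frac{y_t}{\|R_t\|}+o^*(1). \tag{2.2}$$

*Proof.* The matrix $\Gamma-I$ is Toeplitz, so its norm is at most the maximum modulus of its symbol

$$\frac1n\sum_{|i-i'|<L}r_ir_{i'}\cos2\pi(i-i')\omega-1.$$

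For fixed $\omega$ the symbol has mean $O(\nu^2)$, and the matrix of the quadratic form has Frobenius norm at most $\sqrt2\,\nu$. The derivative in $\omega$ is $O_\prec(L^2)$. So (F1) on a grid of $n^3$ points proves (a).

Part (b) follows directly from (F1). So does (c), on using an orthonormal basis of $\mathcal W^\perp$, which has $d$ elements.

The first formula in (2.2) follows from (a). For the second, $\langle Y,Ke_t\rangle=y_t$, and

$$\|Ke_t\|=\max_{Z\in\operatorname{Im}X\setminus\{0\}}\frac{z_t}{\|Z\|}=(1+o^*(1))\frac{\|PR_t\|}{\sqrt n}.$$

Now use (a) and (c). ∎

For a unit $g\in\mathbb R^L$, define $a=a(g)$ and $b=b(g)$ from the vectors $(g_j)_j$ and $(y_t/\sqrt L)_t$ by setting to zero every entry of modulus at most $L^{-1/10}$. Thus $a$ records the shifts of $r$ present in the output, and $b$ records its spikes.

By (b) and Gershgorin's theorem, any set of at most $L^{1/4}$ members of the system has a Gram matrix of norm at most $1+o^*(1)$. Hence $a$ and $b$ together have fewer than $\lfloor L^{1/4}\rfloor$ nonzero entries, since the squares of that many would have sum tending to infinity. It follows that

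$$\|a\|^2+\|b\|^2\le1+o^*(1). \tag{2.3}$$

The next lemma is implicit in the proof of [2, Theorem 3.1]. We give the usual convexity argument.

**Lemma 2.2.** *For $0\ne Y\in\operatorname{Im}X$, we have $U\ge U(Y)$ on the whole segment from $Y$ to any positive multiple of $KY^{p-1}$.*

*Proof.* Let $\|Y\|=1$ and $H=KY^{p-1}$, so that $\langle H,Y\rangle>0$. A normalized point $W$ of the segment is at least as close in angle to $H$ as $Y$ is. Therefore

$$\|W\|_p^p-\|Y\|_p^p\ge p\langle Y^{p-1},W-Y\rangle=p\langle H,W-Y\rangle\ge0.\qquad∎$$

## §3 The Uniform Estimate of the Varimax Norm

In this section $g\in\mathbb R^L$ and $\|g\|\le1$. We pad vectors with zeros and convolve cyclically on $\mathbb Z_n$. This does not change $Y=g*r$. Let $\tilde r$ extend $(r_1,\dots,r_N)$ to $n$ independent copies of $\xi$, and put $\tilde Y=g*\tilde r$. Then $Y$ and $\tilde Y$ agree at interior samples.

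Let $\hat g(\omega)=\sum_jg_je^{-2\pi ij\omega}$. Partition $[0,1/2]$ into $L$ equal intervals. Each interval together with its mirror image is a *band*. The *height* of a band is the supremum of $|\hat g|$ on it, which is at most $\sqrt L$.

As in Gallagher's proof of the large sieve [16], on each interval $I$ we have

$$\sup_I|\hat g|^2\le|I|^{-1}\int_I|\hat g|^2+2\int_I|\hat g||\hat g'|.$$

By Parseval's identity, the squared heights therefore sum to at most $L+2\pi L\le8L$. A band contains at most $3n/L$ of the frequencies $k/n$. So

$$\begin{gathered}\text{at most }8L/\alpha^2\text{ bands are higher than }\alpha,\\ \text{and they contain at most }25n/\alpha^2\text{ frequencies.}\end{gathered} \tag{3.1}$$

For $0\le\alpha<\beta\le\infty$, let the *piece* $g[\alpha,\beta]$ be the real vector on $\mathbb Z_n$ whose Fourier transform is $\hat g$ on the bands with height in $(\alpha,\beta]$ and zero elsewhere. Convolution with it has operator norm at most $\beta$. Pieces from disjoint ranges are orthogonal. By (3.1) and the Cauchy inequality,

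$$\|g[\alpha,\beta]\|_\infty\le5/\alpha. \tag{3.2}$$

We use only $\alpha\le\sqrt L$ and $\beta\ge1$, and we put $\bar\alpha=\max(1,\alpha)$. For fixed $\delta>0$, the *$\delta$-pieces* are $g[0,n^\delta],\ g[n^\delta,n^{2\delta}],\dots$. They are bounded in number, they sum to $g$, and each has $\beta/\bar\alpha=n^\delta$.

**Lemma 3.1.** *The set of pairs $(g[\alpha,\beta],g[\beta,\infty])$, $\|g\|\le1$, contains an $n^{-3}$-net of cardinality at most $\exp(CL\bar\alpha^{-2}\log^2n)$.*

*Proof.* At most $k=\lfloor8L/\bar\alpha^2\rfloor$ bands occur. They can be chosen and assigned to the two pieces in at most $(L+1)^{2k}$ ways. On each interval, replace $\hat g$ by the first $m=\lceil\log n\rceil$ terms of its Taylor series. Since $|\hat g^{(m)}|\le(2\pi L)^m\sqrt L$, the error is at most $\sqrt L\,\pi^m/m!\le n^{-5}$ for large $n$. For each choice of bands, the pairs thus lie within $n^{-4}$ of a ball of radius $2$ in a real space of dimension at most $2km$. The volume bound for nets finishes the proof. ∎

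**Lemma 3.2.** *For fixed $\eta>0$ and $M=n^\eta$,*

$$\sum_{t:\,|y_t|>M}y_t^2\prec L. \tag{3.3}$$

*Proof.* Fix $\delta>0$ and let $S$ be the number of $\delta$-pieces. For such a piece $u=g[\alpha,\beta]$, put

$$h_u(r)=\big\|\big(|u*r|-M/(2S)\big)_+\big\|.$$

This is a convex $\beta$-Lipschitz function of $r$, and its mean tends to zero uniformly by (F1). On the net of Lemma 3.1, (F2) gives

$$h_u(r)\prec\beta\sqrt L/\bar\alpha=n^\delta\sqrt L.$$

Leaving the net costs at most $n^{-3}\|r\|_1\prec n^{-2}$.

If $|y_t|>M$, then $|y_t|\le2\sum_u\big(|(u*r)_t|-M/(2S)\big)_+$, the sum being over the pieces of $g$. So the left side of (3.3) is $O_\prec(n^{2\delta}L)$, and $\delta$ is arbitrary. ∎

**Lemma 3.3.** *Let $\varphi$ be a difference of two convex $\Lambda$-Lipschitz functions, which may depend on $n$. For $u=g[\alpha,\beta]$ and $v\in\mathbb R^n$, set*

$$\varphi_u(z)=\mathbb E\varphi\Big(z+\sum u_j\xi_j\Big),\qquad D(u,v)=\frac1n\sum_t\big[\varphi(v_t+(u*\tilde r)_t)-\varphi_u(v_t)\big].$$

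*Then, simultaneously for all $g$ and all $v$ with $\|v\|\le n^2$ having at most $k$ nonzero Fourier coefficients,*

$$D(u,v)\prec\Lambda\Big(\frac\beta{\bar\alpha}\,\nu+\beta\sqrt{\frac kn}\Big). \tag{3.4}$$

*If $\xi$ is Gaussian, then also $D(u,v)\prec\Lambda\beta\nu/\bar\alpha$ simultaneously for all $g$ and all $v=z\mathbf 1+g[\beta,\infty]*\tilde r$ with $|z|\le n$.*

*Proof.* For fixed $u$ and $v$, $D(u,v)$ is the centered difference of two convex $\Lambda\beta/\sqrt n$-Lipschitz functions of $\tilde r$. Choosing first the frequencies and then the coefficients, we see that the admissible $v$ have an $n^{-3}$-net of cardinality at most $\exp(Ck\log n)$. Apply (F2) to the product of this net with that of Lemma 3.1. Leaving the nets costs $O_\prec(\Lambda n^{-2})$. This proves (3.4).

In the Gaussian case, fix a pair $(u,u')$ in the net of Lemma 3.1 and a number $z$ in a grid of mesh $n^{-3}$. The spectra of $u$ and $u'$ are disjoint, so the Gaussian vectors $u*\tilde r$ and $u'*\tilde r$ are independent. Condition on the second, apply Gaussian concentration for Lipschitz functions, and take a union bound over $(u,u',z)$. Leaving the net has the same cost as before. ∎

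We shall remove the pieces one at a time. Let $u_0,\dots,u_S$ be disjoint pieces of $g$ in increasing order of height. Let $Z_0,\dots,Z_S$ be independent auxiliary variables, with $Z_s$ distributed as $\sum_j(u_s)_j\xi_j$. Put

$$v^{s}=(Z_0+\dots+Z_{s-1})\mathbf 1+(u_{s+1}+\dots+u_S)*\tilde r.$$

Telescoping gives

$$\frac1n\sum_t\varphi\big(((u_0+\dots+u_S)*\tilde r)_t\big)-\mathbb E\varphi(Z_0+\dots+Z_S)=\sum_{s=0}^S\mathbb E_ZD(u_s,v^{s}). \tag{3.5}$$

The event $|Z_0+\dots+Z_{s-1}|>n$ contributes at most $2n^{-2}\sup|\varphi|$ to the $s$th term. Off this event, $\|v^s\|\le n^{3/2}+\|\tilde r\|_1\le n^2$ w.h.p.

**Lemma 3.4.** *For fixed $\varphi\in C_c^\infty$,*

$$\frac1n\sum_t\varphi(\tilde y_t)=\mathbb E\varphi\Big(\sum g_j\xi_j\Big)+o(1).$$

*Proof.* Lemma 3.3 applies to $\varphi$ with a constant $\Lambda$, as we see by splitting $\varphi''$ into its positive and negative parts.

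Fix an integer $Q\ge2$, and put $\delta=\varepsilon/4$ and $\lambda=n^{\delta/Q}$. Then $n^\delta\nu=o^*(1)$. For some $q\in\{1,\dots,Q\}$, the pieces

$$u'_s=g[\lambda^{q+sQ},\lambda^{q+sQ+1}],\qquad s\ge0,$$

have total squared norm at most $1/Q$. The choice of $q$ depends on $g$, but there are only $Q$ choices. The remaining pieces are

$$u_0=g[0,\lambda^q],\qquad u_s=g[\lambda^{q+(s-1)Q+1},\lambda^{q+sQ}],\quad 1\le s\le S.$$

The number of pieces of each kind is bounded independently of $Q$, and all have $\beta/\bar\alpha\le n^\delta$.

Apply (3.4) to the function $|\cdot|$ with $v=0$. This gives $n^{-1}\|u'_s*\tilde r\|_1\le\|u'_s\|+o(1)$. So replacing $g$ by $u=\sum u_s$ changes each side of the assertion by at most $CQ^{-1/2}+o(1)$.

Let $\beta$ be the upper limit of $u_s$. The later pieces involve only bands higher than $\lambda\beta$. By (3.1), $v^s$ has at most $1+25n/(\lambda\beta)^2$ nonzero Fourier coefficients. Also $\beta\le n^\delta\sqrt L$. Hence (3.4) shows that (3.5) is $O_\prec(n^\delta\nu+1/\lambda)=o(1)$.

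It remains to compare $\sum Z_s$ with $\sum_j(u)_j\xi_j$. Let $A=\{j:|(u_0)_j|>1/\lambda\}$, so that $|A|\le\lambda^2$. For $s\ge1$, (3.2) gives $\|u_s\|_\infty\le5/\lambda^2$, and so the restriction of $u_s$ to $A$ has norm at most $5/\lambda$. Discard these restrictions.

Each of the two variables then has the law of $\sum_{j\in A}(u_0)_j\xi_j$ plus an independent linear form with coefficients $O(1/\lambda)$. The variances of these two forms differ by $O(1/\lambda)$, because $\|u\|^2=\sum\|u_s\|^2$. By (F3), the two expectations of $\varphi$ differ by $o(1)$. Finally, let $Q\to\infty$. ∎

Define

$$\Phi(g)=\mathbb E\Big|\sum g_j\xi_j\Big|^p,\qquad \Psi(a)=\mathbb E\Big|\sum a_j\xi_j+\sqrt{1-\|a\|^2}\,G\Big|^p.$$

By (F1), $\Phi$ is bounded and Lipschitz on bounded sets, uniformly in the dimension. By (F3), $\Phi(g)=\Psi(a(g))+o(1)$ for unit $g$.

**Theorem 3.1.** *Simultaneously for all unit $g\in\mathbb R^L$, with $Y=g*r$,*

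$$U(Y)=\Psi(a)+c\|b\|_p^p+o(1)+o^*(c). \tag{3.6}$$

*If $\xi$ is Gaussian, then*

$$U(Y)=\gamma+c\|b\|_p^p+O_\prec(\nu)+o^*(c). \tag{3.7}$$

*Both formulas also hold with $n^{-1}\|Y\|_p^p$ in place of $U(Y)$.*

*Proof.* By Lemma 2.1(a), it suffices to treat $n^{-1}\|Y\|_p^p$. Take $M=n^\eta$ with $0<\eta<\varepsilon/(8p)$, and write $|y|_M=\min(|y|,M)$. For $k\ge1$, the function $|y|_M^k$ is a difference of two convex $kM^{k-1}$-Lipschitz functions.

Apply (3.4) with $v=0$ to $|y|_M^{p+1}$ and to each $(\varepsilon/4)$-piece. The errors are $o(1)$, and the expectations are bounded by (F1). Since $|\cdot|_M$ is subadditive, Minkowski's inequality gives $n^{-1}\sum_t|\tilde y_t|_M^{p+1}\le C$ w.h.p.

For each $\alpha>0$ there is a $\varphi\in C_c^\infty$ such that

$$\big|\varphi(y)-|y|_M^p\big|\le\alpha\big(1+|y|_M^{p+1}\big)$$

for all $y$ and all large $M$, including $M=\infty$. Lemma 3.4 therefore yields

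$$\frac1n\sum_t|\tilde y_t|_M^p=\Phi(g)+o(1). \tag{3.8}$$

If $\xi$ is Gaussian, use instead (3.5) with $\varphi=|\cdot|_M^p$ and the $\delta$-pieces, together with the last part of Lemma 3.3. This gives (3.8) with $\Phi(g)=\gamma$ and error $O_\prec(M^pn^\delta\nu)$.

Replacing $\tilde Y$ by $Y$ in (3.8) costs at most $2M^p\nu^2$. Now put $T=L^{2/5}>M$. We have $c\|b\|_p^p=n^{-1}\sum_{|y_t|>T}|y_t|^p$, so Lemma 3.2 gives

$$\Big|\frac1n\|Y\|_p^p-\frac1n\sum_t|y_t|_M^p-c\|b\|_p^p\Big|\le\frac{T^{p-2}}n\sum_{|y_t|>M}y_t^2\prec cL^{-(p-2)/10}.$$

This proves (3.6). It also proves (3.7), since $\eta$ and $\delta$ can be arbitrarily small. ∎

## §4 The Global Maximizers

**Theorem 4.1.** *With the supremum taken over finitely supported $a$ with $\|a\|\le1$,*

$$\max_{\operatorname{Im}X}U=\sup_a\big[\Psi(a)+c(1-\|a\|^2)^{p/2}\big]+o(1+c). \tag{4.1}$$

*Proof.* The upper bound follows from (3.6), (2.3) and $\|b\|_p\le\|b\|$.

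For the lower bound we may pass to a subsequence on which $c$ converges in $[0,\infty]$. It is then enough to attain the bracket for each fixed $a$. Since $\operatorname{tr}(I-P)=d$, at least half of the indices $j$ satisfy $\|(I-P)e_j\|^2\le2d/L$. Place the entries of $a$ at such indices, choose an interior $t$, and set

$$h=a+\sqrt{1-\|a\|^2}\,R_t/\sqrt L,\qquad g=Ph/\|Ph\|.$$

Lemma 2.1 gives $\|g-h\|=o(1)$ and $y_t/\sqrt L=\sqrt{1-\|a\|^2}+o(1)$. By (F3), $\Phi(g)=\Phi(h)+o(1)=\Psi(a)+o(1)$. Now apply (3.6). ∎

**Theorem 4.2** (Sharp threshold for the filter length). *Suppose that either*

(A) *$p=4$ and $\mathbb E\xi^4>3$, or*

(B) *$p>2$ and $\xi=\sigma G$, where $\sigma\ge0$ is nonconstant and independent of $G$.*

*Put $\kappa=\mathbb E|\xi|^p-\gamma>0$. Then*

$$\max_{\operatorname{Im}X}U=\gamma+\max(\kappa,c)+o(1+c). \tag{4.2}$$

*If $\limsup c<\kappa$, every global maximizer is, up to sign, at angle $o(1)$ from one of the shifts $e_j*r$, $0\le j<L$, of the reflectivity.*

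*If $\liminf c>\kappa$, every global maximizer is, up to sign, at angle $o(1)$ from a column of $K$. It is at angle $\pi/2+o(1)$ from all these shifts.*

*Proof.* Write $s=\|a\|^2$. We first show that, for some constant $\chi>0$,

$$\Psi(a)\le\gamma+\kappa s-\chi\big(s-\|a\|_4^4\big). \tag{4.3}$$

In case (A), $\Psi(a)=3+\kappa\|a\|_4^4$, so we take $\chi=\kappa$.

In case (B), index $a$ by $j\ge1$. Let $\sigma_j$, $j\ge1$, be independent copies of $\sigma$, and put $\sigma_0=1$, $\lambda_0=1-s$, $\lambda_j=a_j^2$. Then

$$\Psi(a)=H(\lambda):=\gamma\,\mathbb E\Big(\sum_{j\ge0}\lambda_j\sigma_j^2\Big)^{p/2}.$$

The function $H$ is convex, with $H(e_0)=\gamma$ and $H(e_j)=\gamma+\kappa$ for $j\ge1$. For $j\ne k$, strict convexity of the power $p/2$ gives

$$H\big(\tfrac12(e_j+e_k)\big)\le\tfrac12\big(H(e_j)+H(e_k)\big)-\chi.$$

One $\chi>0$ serves all pairs, since there are only two types of pair. Apply Jensen's inequality to $\lambda=\sum_{j,k}\lambda_j\lambda_k\cdot\frac12(e_j+e_k)$. We get $H(\lambda)\le\gamma+\kappa s-\chi\sum_{j\ge0}\lambda_j(1-\lambda_j)$, which implies (4.3).

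By (3.6) and (4.3),

$$U\le\gamma+\kappa s+c(1-s)-\chi\big(s-\|a\|_4^4\big)-c\big(1-s-\|b\|_p^p\big)+o(1+c). \tag{4.4}$$

Here $s-\|a\|_4^4\ge0$, and $1-s-\|b\|_p^p\ge-o(1)$ by (2.3). Taking $a=0$ and $a=e_1$ in (4.1) gives the matching lower bound, so (4.2) holds.

If $\limsup c<\kappa$, then (4.4) forces $s=1-o(1)$ and $\|a\|_4^4=1-o(1)$ at a maximizer. Hence $\|g\|_\infty=1-o(1)$.

If $\liminf c>\kappa$, it forces $s=o(1)$ and $\|b\|_p^p=1+o(1)$. Hence $\|g\|_\infty=o(1)$ and, by (2.3), $\|b\|_\infty=1+o(1)$. In both cases (2.2) finishes the proof. ∎

The transition is therefore at $l\sim(\kappa n)^{2/p}$, whatever the wavelet allowed by (2.1). Case (B) includes the Bernoulli–Gaussian and Laplace reflectivities.

## §5 The Proof of the Convergence to a Phantom

Until Theorem 5.3, we assume one of the following.

**(I)** $\liminf c>0$, with any $p>2$ and any $\xi$ as in §2.

**(II)** $\xi$ is Gaussian, $p$ is an even integer, and $l\ge n^{1/(p-1)+\varepsilon}$.

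In case (I) the errors in (3.6) are $o(c)$, and constants may depend on $\liminf c$. In case (II) the errors in (3.7) are $o^*(c)$, because $c/\nu=(L^{p-1}/n)^{1/2}$. Put $\rho=\min(1,p-2)$.

**Lemma 5.1.** *For interior $t$ and $Y\in\operatorname{Im}X$ at angle $\theta\le1/4$ from $Ke_t$,*

$$|U(Y)-\gamma-c\cos^p\theta|\le Cc\,\theta^{2+\rho}+o(c). \tag{5.1}$$

*In case* (II) *the last term is $o^*(c)$.*

*Proof.* By (2.2), $b_t=\cos\theta+o^*(1)$. Hence (2.3) gives

$$\|a\|^2+\sum_{i\ne t}b_i^2\le\sin^2\theta+o^*(1). \tag{5.2}$$

So $\|b\|_p^p=\cos^p\theta+O(\theta^p)+o^*(1)$, which settles case (II).

For $\|a\|\le1/2$, the function $z\mapsto\mathbb E|z+\sqrt{1-\|a\|^2}\,G|^p$ has third derivative $O(1+|z|^p)$. Replace the $\xi_j$ in $\Psi(a)$ by normal variables, one at a time. The first two moments agree, so Taylor's formula and (F1) give $|\Psi(a)-\gamma|\le C\sum|a_j|^3$. In case (I) this is at most $Cc\,\theta^3+o(c)$ by (5.2). ∎

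For orthogonal $Y,Z\in\operatorname{Im}X$ with $\|Y\|^2=\|Z\|^2=n$, put

$$W(\tau)=Y\cos\tau+Z\sin\tau,\qquad f(\tau)=U(W(\tau))=\frac1n\|W(\tau)\|_p^p.$$

Then

$$f''=\frac{p(p-1)}n\sum_i|W_i|^{p-2}(W_i')^2-pf. \tag{5.3}$$

**Lemma 5.2.** *W.h.p., for all such $Y$ and $Z$,*

$$|f''(\tau)-f''(\tau')|\le Cc\,|\tau-\tau'|^\rho. \tag{5.4}$$

*For fixed $\theta\in(0,8^{-3}]$, interior $t$, and $Y$ at angle at most $\theta$ from $Ke_t$,*

$$|f''(0)+pc|\le Cc\,\theta^{\rho/3}+o(c), \tag{5.5}$$

*where $C$ does not depend on $\theta$.*

*Proof.* In case (I), (3.6) gives $U\le Cc$ on $\operatorname{Im}X$. So $W$ and $W'$ have $p$-norm at most $(Ccn)^{1/p}$, and they are Lipschitz in $\tau$, in the $p$-norm, with the same constant. The difference $\big||y|^{p-2}-|z|^{p-2}\big|$ is at most $|y-z|^{p-2}$ if $p\le3$, and at most $C(|y|+|z|)^{p-3}|y-z|$ otherwise. Now (5.4) follows from (5.3) and Hölder's inequality.

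In case (II), $f-\gamma$ is a trigonometric polynomial of degree at most $p$, bounded by $Cc$ by (3.7). Bernstein's inequality gives $|f'''|\le Cc$, which is (5.4).

For (5.5), put $h=\theta^{1/3}$. For $\tau\in\{0,\pm h\}$, the angle between $W(\tau)$ and $Ke_t$ differs from $|\tau|$ by at most $\theta$. By Lemma 5.1,

$$f(\tau)=\gamma+c\cos^p\tau+O(c\theta+ch^{2+\rho})+o(c).$$

By (5.4), $f''(0)=h^{-2}\big(f(h)-2f(0)+f(-h)\big)+O(ch^\rho)$. Substitution gives (5.5). ∎

**Theorem 5.1** (A phantom at every interior sample). *Assume* (I) *or* (II). *There is a constant $\theta_0>0$ such that w.h.p. the following hold for all interior $t$.*

(a) *Exactly one stationary point $Y^*_t$ lies within angle $\theta_0$ of $Ke_t$. It is a strict local maximizer, and $U(Y_t^*)=\gamma+c+o(c)$. Its angle from $Ke_t$ is $o(1)$, and $o^*(1)$ in case* (II).

(b) *When $Y_t^*$ is scaled to mean square one, its $t$th entry is $(1+o(1))\sqrt l$ and all its other entries are $o(\sqrt l)$. It is at angle $\pi/2+o(1)$ from each shift $e_j*r$, $0\le j<L$.*

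(c) *From every initial point within angle $\theta_0$ of $Ke_t$, the GMED sequence converges linearly to $Y^*_t$. Every eigenvalue of the linearized iteration on directions at $Y_t^*$ is nonnegative and equals*

$$1-(1+o(1))\frac c{\gamma+c}. \tag{5.6}$$

*Proof.* Work on the sphere $\|Y\|^2=n$ in $\operatorname{Im}X$. By Lemmas 5.1 and 5.2, we can fix a small $\theta_1>0$ with two properties. On the cap of radius $\theta_1$ about $Ke_t$, we have $f''(0)\le-pc/2$ in every direction. At angle $\theta\le\theta_1$ from its center,

$$\gamma+c-pc\,\theta^2-o(c)\le U\le\gamma+c-\tfrac12c\,\theta^2+o(c). \tag{5.7}$$

Put $\theta_0=\theta_1/(2\sqrt p)$. By (5.7), every value of $U$ on the cap of radius $\theta_0$ exceeds every value on the boundary of the larger cap.

So the maximum over the larger cap is attained at a point $Y_t^*$ inside it, which is stationary. The cap contains the shorter arc between any two of its points, and $U$ is strictly concave on such arcs. Hence $Y_t^*$ is a strict maximizer and is the only stationary point of the larger cap. Since $U(Y_t^*)\ge U(Ke_t)$, (5.7) gives the remaining claims of (a); in case (II) its errors are $o^*(c)$. Part (b) follows from (5.2) and (2.2).

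Now start the iteration in the smaller cap, and join successive iterates by arcs. By Lemma 2.2, $U\ge U(Y_{(0)})$ along the whole path. The path therefore never meets the boundary of the larger cap. Every limit point of the iterates is a stationary point of that cap, so the sequence converges to $Y_t^*$.

At $Y=Y_t^*$ we have $KY^{p-1}=U(Y)Y$. The iteration, normalized to the sphere, is continuously differentiable. Its derivative at $Y$ is the compression to the tangent space of the positive semidefinite matrix $(p-1)U(Y)^{-1}\operatorname{diag}(|y_i|^{p-2})$. By (5.3), its Rayleigh quotient in the direction $Z$ is

$$1+\frac{f''(0)}{p\,U(Y)}.$$

Since $Y_t^*$ is at angle $o(1)$ from $Ke_t$, we may take $\theta$ arbitrarily small in (5.5). Thus $f''(0)=-pc+o(c)$. This proves (5.6), and hence the linear convergence. ∎

We call $Y_t^*$ the *phantom* at $t$. It exists whatever the value of $r_t$. By Theorem 4.2, phantoms can fill the interior of the trace while the reflectivity is still the global maximizer. For Gaussian $\xi$, spikes account for all the high local maximizers.

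**Theorem 5.2.** *Let $\xi$ be Gaussian, assume* (I) *or* (II), *and fix $\alpha>0$. Every local maximizer with $U\ge\gamma+\alpha c$ is, up to sign, at angle $o(1)$ from a column $Ke_t$. If this $t$ is interior, then w.h.p. the maximizer is $\pm Y^*_t$.*

*Proof.* By (3.7) and (2.3), after a change of sign the maximizer has $b_t\ge\alpha'$ for some $t$, where $\alpha'>0$ is a constant. Write the maximizer as $W(\tau_0)$, with $Y$ a positive multiple of $Ke_t$ and $\tau_0\ge0$. By (2.2), $\tau_0$ stays a fixed distance below $\pi/2$. Since $Z\perp Ke_t$, we have $z_t=0$.

By (2.2), the unit vector $g$ belonging to $Y$ is within $o(1)$ of $R_t/\|R_t\|$. Put $\beta=\|R_t\|/\sqrt L\ge\alpha'$. By Lemma 2.1(b), the spike vector $b$ of $W(\tau)$ differs from $\beta e_t\cos\tau+b_Z\sin\tau$ by $o(1)$ in the maximum norm, where $b_Z$ is the spike vector of $Z$. The difference is bounded in the Euclidean norm, so it is $o(1)$ in the $p$-norm. Hence (3.7) gives

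$$\frac{f(\tau)-\gamma}c=\beta^p|\cos\tau|^p+\|b_Z\|_p^p\,|\sin\tau|^p+o(1).$$

By (5.4) and difference quotients, the first two derivatives of the left side also agree with those of the main term up to $o(1)$.

As a function of $\cos^2\tau$, the main term has second derivative at least a positive constant at $\tau_0$. If $\tau_0$ is bounded away from $0$, this change of variable is nondegenerate. Then $f'(\tau_0)=0$ implies $f''(\tau_0)>0$, which is impossible at a local maximizer. So $\tau_0=o(1)$. The last assertion follows from Theorem 5.1(a). ∎

Finally, we show that the exponent in (II) cannot be lowered.

**Theorem 5.3.** *Let $\xi$ be Gaussian, $d=0$, $p$ even, and $l\le n^{1/(p-1)-\varepsilon}$. Fix $\delta>0$. The probability that a stationary point lies within angle $n^{-\delta}$ of $Ke_t$ tends to zero, uniformly in interior $t$. Hence only $o(n)$ samples carry such a point.*

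*Proof.* Now $c=o^*(\nu)$. By Theorem 3.1, the homogeneous polynomial

$$A(g)=\frac1n\|g*r\|_p^p-\gamma\|g\|^p$$

is $O_\prec(\nu)$ on the unit ball. By polarization, so are its gradient and Hessian. Put $\psi(y)=y^{p-1}-\gamma y$. On the unit sphere, the map

$$B(g)=\frac1n\sum_i\psi(y_i)R_i=\frac1p\nabla A(g)-\gamma(\Gamma-I)g$$

therefore has norm and Lipschitz constant $O_\prec(\nu)$.

Let $g^\circ=R_t/\|R_t\|$, and let $\Pi$ be the projection onto its orthogonal complement. Suppose that a unit $g$ gives a stationary point within angle $n^{-\delta}$ of $Ke_t$. By (2.2), $\|g-g^\circ\|=o^*(1)$. Stationarity says that $B(g)=\mu\Gamma g$ for some scalar $\mu$, and then $\mu\prec\nu$. It follows that

$$\|\Pi B(g^\circ)\|\le|\mu|\,\|\Pi\Gamma g\|+\|B(g)-B(g^\circ)\|=o^*(\nu). \tag{5.8}$$

We show that (5.8) is unlikely. Let $y_i=\langle g^\circ,R_i\rangle$, and let $\mathcal I$ be the set of interior $i$ with $|i-t|\ge L$. At most $4L$ indices lie outside $\mathcal I$. By Lemma 2.1(b), $y_i\prec1$ for $i\ne t$. So these indices contribute $O_\prec((L^{p/2}+L^{3/2})/n)=o^*(\nu)$ to $B(g^\circ)$. Let $B'$ be the contribution of $\mathcal I$.

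Condition on $R_t$, which is independent of the rows in $\mathcal I$. By (F1), the autocorrelations $\zeta_k=\sum_jg^\circ_jg^\circ_{j+k}$ satisfy $\sum_{k\ne0}\zeta_k^2\prec1$. For $i\in\mathcal I$, the variables $y_i$ and $\Pi R_i$ are conditionally independent, so

$$\mathbb E\,\psi(y_i)^2\|\Pi R_i\|^2=(L-1)\,\mathbb E\psi(G)^2.$$

For distinct $i,j\in\mathcal I$, the matrix $S=\mathbb ER_iR_j^T$ is a shift matrix of trace zero and norm at most one. Gaussian integration by parts gives

$$\begin{aligned}\mathbb E\,\psi(y_i)\psi(y_j)\langle\Pi R_i,\Pi R_j\rangle={}&\operatorname{tr}(\Pi S)\,\mathbb E\psi(y_i)\psi(y_j)\\&+\langle\Pi Sg^\circ,\Pi S^Tg^\circ\rangle\,\mathbb E\psi'(y_i)\psi'(y_j).\end{aligned}$$

Both coefficients have modulus at most one. The function $\psi$ is odd and $\mathbb E\,G\psi(G)=0$, so its Hermite expansion has no terms of degree below three. Both expectations on the right are therefore $O(\zeta_{i-j}^2)$. Summing, we find

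$$\mathbb E\big(\|\Pi B'\|^2\,\big|\,R_t\big)=(1+o(1))\,\nu^2\,\mathbb E\psi(G)^2.$$

The Carbery–Wright inequality [17] states that a nonzero nonnegative polynomial $Q$ of degree at most $k$ in independent normal variables satisfies $\mathbb P(Q\le\alpha\,\mathbb EQ)\le Ck\alpha^{1/k}$. Apply it conditionally to $Q=\|\Pi B'\|^2$, with $k=2p$. For every $\eta>0$ we obtain $\|\Pi B'\|\ge n^{-\eta}\nu$ w.h.p., which contradicts (5.8).

All these probability bounds are uniform in $t$. The last assertion follows from Markov's inequality. ∎

For Wiggins' norm on white Gaussian noise, phantoms polynomially close to the columns of $K$ thus appear at $l=n^{1/3+o(1)}$. Theorem 5.3 does not exclude stationary points whose angle from $Ke_t$ decays more slowly than every power of $n$. For non-Gaussian $\xi$, we have not determined whether phantoms persist when $c\to0$.
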